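# Hidden periodicity of the minimal total expected cost in denumerable Markov decision models

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study value iteration with denumerably many states and finite action sets, assuming that the average cost optimality equation has a solution at bounded distance from the first iterate. Suppose that every stationary policy forgets its initial state. Must the difference between the minimal n-epoch costs for two initial states converge? It does if the stationary policies are irreducible and recurrent, even null recurrent. We construct an irreducible, aperiodic, transient model in which it oscillates, although every stationary policy forgets at a geometric rate (depending on the two initial states). Among models in which each state has finitely many successors, a prescribed nonincreasing rate of forgetting guarantees convergence if and only if it is summable.

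## 1. INTRODUCTION

This paper asks how much of the convergence theorem of Hordijk, Schweitzer and Tijms (1975) survives without their assumption that all stationary policies are non-dissipative. Let $v_n(i)$ be the minimal n-epoch cost and $g$ the minimal average cost. Already for a null recurrent Markov chain, $v_n(i)-ng$ need not converge. However, the choice of actions depends only on the relative costs $v_n(i)-v_n(j)$, and one may hope that these converge whenever each stationary policy forgets its initial state.

Under the assumptions on the costs given below, this is true for irreducible recurrent models. Our main results are examples showing that it is false in general. Geometric forgetting for each pair of initial states is not enough. When each state has finitely many successors, the only sufficient nonincreasing rates are the summable ones, and these already force the chains to be non-dissipative. In the examples the minimal cost depends on the parity of the horizon for ever, although no stationary policy, randomized or not, retains any trace of that parity.

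For finite models, Schweitzer and Federgruen (1977) characterized convergence, and Morton and Wecker (1977) related the relative costs to the ergodicity of products of transition matrices. Such products may fail to be ergodic when all stationary policies are ergodic (cf. Federgruen, Schweitzer and Tijms (1978)), but the relative costs of a finite model then converge nevertheless. For infinite models see Sennott (1991), Cavazos-Cadena (1996), Aviv and Federgruen (1999), Chen and Meyn (1999) and Arapostathis and Borkar (2019). These papers relax the conditions on the costs or on the non-optimal policies, in settings where an optimal policy is stable. Without control, forgetting in recurrent aperiodic chains is the theorem of Orey (1962), and Chevyrev and Korepanov (2025) give rates in the null recurrent case.

Section 2 describes the model, section 3 contains the positive result, and section 4 contains the examples.

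## 2. MODEL

The state space $I$ is denumerable and each action set $A(i)$ is finite. Action $a$ in state $i$ costs $c(i,a)$ and leads to state $j$ with probability $p_{ij}(a)$. The costs are bounded below. The states at times $0,1,\dots$ are $X_0,X_1,\dots$. A policy may use the whole history and may randomize. Let $F$ be the class of nonrandomized stationary policies. The model is called *row-finite* if $\{j:p_{ij}(a)>0\}$ is finite for all $i$ and $a$.

Given a terminal cost $v_0$ for which the sums $\sum_jp_{ij}(a)v_0(j)$ are finite and bounded below, put

$$v_n(i)=\min_{a\in A(i)}\Big\{c(i,a)+\sum_j p_{ij}(a)v_{n-1}(j)\Big\},\qquad n\ge1. \tag{1}$$

This is the minimal expected n-epoch cost over all policies. The first two assumptions are taken from Hordijk, Schweitzer and Tijms (1975).

**Assumption 1.** There are a number $g$ and a finite function $v$ such that, with absolutely convergent sums,

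$$g+v(i)=\min_{a\in A(i)}\Big\{c(i,a)+\sum_jp_{ij}(a)v(j)\Big\}\qquad\text{for all } i. \tag{2}$$

**Assumption 2.** $\sup_i|v_1(i)-v(i)|<\infty$.

Let $F^*$ consist of the $f\in F$ that attain the minimum in (2) in every state. Put

$$e_n=v_n-ng-v,\qquad b(i,a)=c(i,a)-g+\sum_jp_{ij}(a)v(j)-v(i).$$

Then $\min_ab(i,a)=0$ and

$$e_{n+1}(i)=\min_{a\in A(i)}\Big\{b(i,a)+\sum_jp_{ij}(a)e_n(j)\Big\},\qquad n\ge1. \tag{3}$$

In particular, $e_n(i)$ is bounded in $n\ge1$ and $i$.

A Markov chain is *non-dissipative* if the Cesàro limit of the powers of its transition matrix is stochastic. We shall use the following result.

**Theorem A** (Hordijk, Schweitzer and Tijms (1975), theorem 2). *Let assumptions 1 and 2 hold. Suppose that each $f\in F$ is non-dissipative, and that the positive recurrent states of each $f\in F^*$ are aperiodic. Then $e_n(i)$ converges for every $i$.*

We say that *the relative costs converge* if

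$$\lim_{n\to\infty}\{v_n(i)-v_n(j)\}=v(i)-v(j)\qquad\text{for all } i,j. \tag{4}$$

By (3) and bounded convergence, (4) implies $v_{n+1}(i)-v_n(i)\to g$. It also implies that, for each $i$ and all large $n$, any action minimizing in (1) minimizes in (2).

For a stationary policy $f$ with n-step transition probabilities $p^{(n)}_{ik}(f)$, let

$$d_n(i,j;f)=\sum_k\big|p^{(n)}_{ik}(f)-p^{(n)}_{jk}(f)\big|.$$

**Assumption 3** (forgetting). $d_n(i,j;f)\to0$ for all $i,j\in I$ and $f\in F$.

This assumption is necessary if, for a given transition law, (4) is to hold for all $c$ and $v_0$ satisfying assumptions 1 and 2. Indeed, take $c(i,a)=0$ for $a=f(i)$ and $c(i,a)=1$ otherwise, and let $0\le v_0\le1$. Then $g=0$ and $v=0$ solve (2), and $v_n(i)=\sum_kp_{ik}^{(n)}(f)v_0(k)$. Since $v_0$ is arbitrary, (4) gives $d_n(i,j;f)\to0$ by Schur's theorem that a weakly convergent sequence in $\ell^1$ converges in norm.

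We need two further assumptions for the positive result.

**Assumption 4.** There is a state $s$ which, under each $f\in F$ and from each initial state, is visited at some time $n\ge1$ with probability one. Under at least one $f^*\in F^*$, the state $s$ is aperiodic.

**Assumption 5.** $\inf_{i,a}p_{ii}(a)>0$.

Assumption 4 allows infinite mean return times. It follows from assumption 3 when all stationary policies are irreducible and recurrent.

## 3. CONVERGENCE OF THE RELATIVE COSTS

As in the usual proof of the renewal theorem (Feller (1968), chapter XIII), we pass to a two-sided version of (3):

$$h_{t+1}(i)=\min_{a\in A(i)}\Big\{b(i,a)+\sum_jp_{ij}(a)h_t(j)\Big\},\qquad t\in\mathbb Z,\ i\in I. \tag{5}$$

Assumption 1 is in force throughout this section. The first lemma adapts to (5) an idea from martingale proofs of the Choquet–Deny theorem (cf. Doob, Snell and Williamson (1960)).

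**Lemma 1.** *Let $h$ be a bounded solution of (5), and fix $t$ and $i$. Start in $i$, and at each time $n$ take an action $a_n$ attaining the minimum for $h_{t-n}(X_n)$. Then, for every integer $u$, the limit*

$$H(u)=\lim_{n\to\infty}h_{t+u-n}(X_n)$$

*exists almost surely, and*

$$h_{t+u}(i)-h_t(i)\le E\{H(u)-H(0)\}. \tag{6}$$

*Almost surely, $H$ has period $x$ whenever $X_{n+x}=X_n$ for infinitely many $n$.*

**Proof.** Let $B_n=\sum_{m<n}b(X_m,a_m)$. By (5), the process $B_n+h_{t+u-n}(X_n)$ is a submartingale, and for $u=0$ it is a martingale. Since $b\ge0$ and $h$ is bounded, $B_n$ increases to an integrable limit $B_\infty$. Hence all these processes converge almost surely and in mean, and

$$h_{t+u}(i)\le E\{B_\infty+H(u)\},$$

with equality for $u=0$. This gives (6). If $X_{n+x}=X_n$, then

$$h_{t+u-(n+x)}(X_{n+x})=h_{t+(u-x)-n}(X_n).$$

Passing to the limit along such $n$ gives $H(u)=H(u-x)$. ∎

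**Lemma 2.** *Under assumption 3, a bounded solution of (5) that does not depend on $t$ is constant.*

**Proof.** Call the solution $h$, and suppose that $m=\inf h<\sup h=M$. Let $J=\{i:h(i)<(m+M)/2\}$. Choose $f\in F$ which attains the minimum in (5) on $J$ and has $b(i,f(i))=0$ outside $J$.

Under $f$, the process $h(X_n)$ is a supermartingale while it is in $J$ and a submartingale while it is outside $J$. By optional stopping, the probability of ever leaving $J$ from $i\in J$ is at most $2(h(i)-m)/(M-m)$. Likewise, the probability of ever entering $J$ from $j\notin J$ is at most $2(M-h(j))/(M-m)$. Choose $i$ and $j$ so that both bounds are at most $1/4$. Then $d_n(i,j;f)\ge1$ for all $n$, a contradiction. ∎

**Theorem 1.** *Let assumptions 1 and 2 hold. The relative costs converge if assumption 4 holds. They also converge if assumptions 3 and 5 hold.*

**Proof.** Any sequence of integers tending to infinity has a subsequence $n_k$ along which $e_{n_k+t}(i)$ converges for all $t$ and $i$. The limit $h_t(i)$ is a bounded solution of (5). It suffices to show that it is constant.

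First let assumptions 3 and 5 hold. By the conditional Borel–Cantelli lemma, $X_{n+1}=X_n$ infinitely often under any policy. Thus $H$ in lemma 1 is almost surely constant in $u$. By (6), $h_{t+u}(i)\le h_t(i)$ for all $t$ and $u$, so $h$ does not depend on $t$. Now apply lemma 2.

Next let assumption 4 hold. Let $\tau$ be the first time $n\ge1$ with $X_n=s$, and let $y_N(i)$ be the infimum over all policies of $P\{\tau\le N\mid X_0=i\}$. Then $y_0=0$ and

$$y_{N+1}(i)=\min_a\Big\{p_{is}(a)+\sum_{j\ne s}p_{ij}(a)y_N(j)\Big\}.$$

As the action sets are finite, the increasing limit $y$ is a fixed point of this recursion. Let $f$ attain the minimum for $y$. Iteration gives $y(i)\ge P_f\{\tau<\infty\mid X_0=i\}=1$.

Thus every policy visits $s$ infinitely often, and $y_N(s)\ge1/2$ for some $N$. By the conditional Borel–Cantelli lemma, infinitely many intervals between visits have length at most $N$. Some length $x$, which may be random, therefore occurs infinitely often, and $H$ has period $x$.

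Let $\mu$ be the distribution of the return time to $s$ under $f^*$. Under this policy $h_{t-n}(X_n)$ is a bounded submartingale, so

$$h_t(s)\le\sum_k\mu(k)h_{t-k}(s)\qquad\text{for all } t.$$

The function $H$ is a pointwise limit of translates of $t\mapsto h_t(s)$. Hence $H(u)\le\sum_k\mu(k)H(u-k)$ for all $u$. The set of residues modulo $x$ at which $H$ is maximal is therefore invariant under subtraction of any point in the support of $\mu$. These points have greatest common divisor one, so $H$ is constant.

As before, $h_t=h$ does not depend on $t$. Stopping at $\tau$ gives $h(i)\le h(s)$ when $f^*$ is used, and $h(i)\ge h(s)$ when minimizing actions in (5) are used. ∎

## 4. OSCILLATION OF THE RELATIVE COSTS

In the examples all one-step costs are zero and $v_0$ takes the values 0 and 1. Assumptions 1 and 2 then hold with $g=0$ and $v=0$, and $0\le v_n\le1$. For $0<\varepsilon<1$, call such a model *$\varepsilon$-oscillating* if there are states $i$ and $j$ with

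$$\liminf_{n\to\infty}\,(-1)^n\{v_n(j)-v_n(i)\}\ge1-\varepsilon. \tag{7}$$

Fix an integer $\kappa$ such that $\delta=2^{-\kappa}\le\varepsilon/3$, and put

$$m_0=1,\qquad m_k=m_{k-1}+k+\kappa,\qquad q_k=2^{m_k},\qquad L_k=3m_kq_k.$$

Then $q_0=2$ and

$$\sum_{k\ge1}q_{k-1}/q_k=\delta. \tag{8}$$

Let $\nu(z)$ be the exponent of the highest power of 2 dividing the integer $z$, with $\nu(0)=\infty$.

Fix $k\ge1$, write $q=q_k$, and let $0\le l<m_k$. A *block of order $l$* has an entrance and finitely many further positions $[D,x]$ and $[x]$. It works as follows.

- At the entrance, a number $D$ is drawn uniformly from $\{D:0<D<q,\ \nu(D)=l\}$, together with an independent fair coin $\beta\in\{0,1\}$. The system moves to $[D,q+\beta D-1]$.
- From $[D,x]$ with $x\ge1$ it moves to $[D,x-1]$.
- In $[D,0]$ there are two actions. Action $a\in\{0,1\}$ leads to $[q-aD-1]$.
- From $[x]$ with $x\ge1$ it moves to $[x-1]$. The position $[0]$ is the exit.

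There are no other choices of action. The time from entrance to exit is

$$2q+(\beta-a)D. \tag{9}$$

When the action is chosen, the position shows $D$ but not $\beta$. The history shows both.

*Passage $k$* consists of $m_k$ separate blocks, the exit of each being the entrance of the next. Their orders are, in succession,

$$m_{k-1},\ m_{k-1}+1,\ \dots,\ m_k-1,\qquad m_{k-1}-1,\ m_{k-1}-2,\ \dots,\ 0. \tag{10}$$

Denote the entrance of the passage by $s_k$, its exit by $s_k'$, and the time between them by $T_k$. Both ends belong to the passage, and $T_k\le L_k$.

The next lemma is the basis of both examples. One should think of $z$ as the number of epochs remaining when the passage is entered.

**Lemma 3.** *Let $z$ be an integer.*

(a) *Under every stationary policy, randomized or not, $T_k$ is uniformly distributed modulo $q_k$.*

(b) *If $q_{k-1}$ divides $z$, there is a policy under which $q_k$ divides $z-T_k$ with certainty.*

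(c) *If $q_{k-1}$ does not divide $z$, then under every policy $q_k$ divides $z-T_k$ with probability at most $q_{k-1}/q_k$.*

**Proof.** (a) Under a stationary policy the block times are independent, and in each block $\beta$ is independent of $(D,a)$. Let $\omega=\exp(2\pi\sqrt{-1}\,u/q)$ with $0<u<q$. In the block of order $m_k-1-\nu(u)$ we have $\omega^D=-1$, so

$$E\,\omega^{2q+(\beta-a)D}=E(-1)^{\beta-a}=0.$$

Thus $E\,\omega^{T_k}=0$ for every $q$th root of unity $\omega\ne1$, which proves (a).

(b) Let $z'$ denote $z$ minus the time spent in the preceding blocks of the passage. In a block of order $l\ge m_{k-1}$, choose $a=1-\beta$ if $\nu(z')=l$, and $a=\beta$ otherwise. By (9), if $2^l$ divides $z'$ before this block, then $2^{l+1}$ divides it afterwards. After the increasing part of (10), therefore, $q$ divides $z'$. Choose $a=\beta$ in the remaining blocks.

(c) Let $l=\nu(z)<m_{k-1}$, and consider the block of order $l$. All earlier blocks have larger orders, so $\nu(z')=l$ at its entrance. All later blocks have distinct orders smaller than $l$. If $a\ne\beta$ in any later block, then $\nu(z-T_k)$ is the smallest order of such a block, and $q$ does not divide $z-T_k$.

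Hence divisibility requires $z'\equiv(\beta-a)D \pmod q$ in the block of order $l$. This forces $a=1-\beta$, and so

$$z'\equiv(2\beta-1)D\pmod q.$$

The right side is independent of the history up to the entrance of this block. It is uniform on the $q/2^{l+1}$ residues with $\nu=l$. The probability is therefore at most $2^{l+1}/q\le q_{k-1}/q_k$. ∎

We now join the passages. A *staged model* has a position $s_0$ leading to $s_1$ in one step, the passages $1,2,\dots$, and *waiting positions* $\langle k,x\rangle$ with $x\ge1$. It satisfies the following conditions.

- After $s_k'$ the system occupies positions $\langle k,x\rangle$ until it enters $s_{k+1}$. The time from $s'_k$ to $s_{k+1}$ is almost surely finite and is a multiple of $q_k$.
- If the system is in $\langle k,x\rangle$ exactly $m$ steps after $s'_k$, then $q_k$ divides $x+m$.
- The terminal cost is 0 in $\langle k,x\rangle$ when $q_k$ divides $x$, and is 1 in all other positions.

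Besides its position, the state may have a second coordinate that evolves independently of the draws and actions in the blocks. Observing it does not affect lemma 3(b) or 3(c).

**Lemma 4.** *Consider a staged model. Suppose that, from each state with position $s_1$, the probability of being in a passage at time $n$ tends to zero uniformly over all policies. Then the model is $\delta$-oscillating, and in (7) one may take any $i$ with position $s_1$ and any $j$ with position $s_0$.*

**Proof.** Start in $i$ with horizon $n$, extending policies arbitrarily beyond the horizon. Let $z_k$ be $n$ minus the time of arrival at $s_k'$. The terminal cost is zero precisely when, for some $k$, the system is in a position $\langle k,x\rangle$ at time $n$ and $q_k$ divides $z_k$. The remaining time at $s_{k+1}$ is congruent to $z_k$ modulo $q_k$.

If $n$ is even, repeated use of lemma 3(b) makes every $z_k$ divisible by $q_k$. A cost is then incurred only if the horizon ends in a passage. Thus $v_n(i)\to0$ along even $n$.

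If $n$ is odd, apply lemma 3(c) to the first $k$ for which $q_k$ divides $z_k$. By (8), such a $k$ exists with probability at most $\delta$ under any policy. Thus $v_n(i)\ge1-\delta$.

Finally, $v_n(j)$ is an average, with fixed weights, of values of $v_{n-1}$ at states with position $s_1$. So the same two statements hold for $j$ with the parities exchanged. ∎

It remains to choose the waiting times so that stationary policies forget quickly.

**Theorem 2.** *For each $\varepsilon\in(0,1)$ there is an $\varepsilon$-oscillating model, with at most two actions per state, that has the following properties.*

(a) *Every stationary policy is irreducible and transient. Moreover $p_{ii}(a)>0$ for all $i$ and $a$, so every stationary policy is aperiodic.*

(b) *For any states $i,j$ there are $C<\infty$ and $\theta<1$ such that $d_n(i,j;f)\le C\theta^n$ for all $n$ and all stationary policies $f$, randomized or not.*

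**Proof.** Use the waiting positions $\langle k,1\rangle,\dots,\langle k,q_k\rangle$. These and passage $k$ form *stage $k$*, and $s_0$ is included in stage 1. A state is a pair $(w,y)$, where $w$ is a position and the *level* $y$ is an integer not smaller than the stage of $w$. Put

$$M_k=1+\sum_{l=1}^k(L_l+q_l),\qquad S_k=\sum_{l=1}^kM_l,\qquad \lambda_k=4^{-S_{k+1}}.$$

Let $\xi_1,\xi_2,\dots$ be independent positive integer variables with $P\{\xi_n>k\}=\lambda_k$ for $k\ge1$. In the transition to time $n$, the level $y$ becomes $\max(y,\xi_n)$.

The position moves from $s'_k$ to $\langle k,q_k-1\rangle$, and from $\langle k,x\rangle$ to $\langle k,x-1\rangle$ when $x\ge2$. From $\langle k,1\rangle$ it moves to $s_{k+1}$ if the current level exceeds $k$, and to $\langle k,q_k\rangle$ otherwise. This is a staged model. By the definition of $M_k$, under any policy,

(11) if the level is $k$ at times $n,\dots,n+M_k$, then the position at time $n+M_k$ is a waiting position of stage $k$.

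Consider the event that at time $n$ the system has level $k$ and is in a passage. For fixed $k$, its probability is at most that of having level $k$, which tends to zero. If $k$ exceeds the initial level, then by (11) the event requires one of the last $M_k$ draws of $\xi$ to equal $k$. Its probability is then at most $M_k\lambda_{k-1}$, which is summable in $k$. Neither bound depends on the policy, so lemma 4 applies.

To obtain irreducibility we add *restarts*. At level $y$, with probability $\eta_y=2^{-y}\delta\lambda_y$, the usual move of the position is replaced by a uniform draw from the finitely many states of level at most $y$. The level is then updated by $\xi_n$ as before.

Before the first restart, the expected time spent at level $k$ is at most $1/\lambda_k$. Hence a restart ever occurs with probability at most $\sum_k\eta_k/\lambda_k=\delta$, whatever the policy. Each $v_n(i)$ therefore changes by at most $\delta$, and (7) holds because $3\delta\le\varepsilon$.

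Any state can be reached by first raising the level and then restarting with $\xi_n=1$. Such a restart can also leave the state unchanged. With positive probability there is no restart and the level tends to infinity. This proves (a).

For (b), fix $f$, and let $i,j$ have levels at most $K$. Run two copies of the system, from $i$ and $j$, with the same $\xi_n$. Let $\sigma_0$ be the first $n$ with $\xi_n>K$. At time $\sigma_0$ both copies have level $\xi_{\sigma_0}$ and stage at most $K$. From then on give them the same restart times and restart states. This is possible because the law of a restart depends only on the level.

For $n\ge\sigma_0$ put $Y_n=\max(\xi_{\sigma_0},\dots,\xi_n)$. Let $\sigma$ be the first $n$ such that, for some $k$,

$$n-M_k\ge\sigma_0\quad\text{and}\quad Y_{n-M_k}=\dots=Y_n=k.$$

Condition on all the $\xi_n$ and on the common restarts. If there is a common restart by time $\sigma$, the two conditional laws agree from that restart on.

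Otherwise both copies have level $k$ throughout $[\sigma-M_k,\sigma]$, and have stage less than $k$ at the start of this interval. By (11), they traverse the whole of passage $k$ within the interval. In doing so they use the fixed stationary rule $f(\cdot,k)$. By lemma 3(a), both positions at time $\sigma$ are uniform on the $q_k$ waiting positions of stage $k$. Again the conditional laws agree from then on. Consequently

$$d_n(i,j;f)\le2P\{\sigma>n\}. \tag{12}$$

Let $k>K$. If $Y_{\sigma_0+S_k}\le k$, then some value $l\le k$ is taken by $Y$ at $M_l+1$ consecutive times in $[\sigma_0,\sigma_0+S_k]$, and so $\sigma\le\sigma_0+S_k$. For $S_k\le n<S_{k+1}$ this gives

$$P\{\sigma-\sigma_0>n\}\le \lambda_k/\lambda_K+S_k\lambda_k\le(1/\lambda_K+n)4^{-n}.$$

Since $\sigma_0$ is geometric, $\sigma$ has an exponentially decreasing tail. Its distribution does not depend on $f$, so (12) proves (b). ∎

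In this example the level makes unbounded jumps. For row-finite models the sufficient rates can be determined exactly.

**Theorem 3.** *Let $r(n)$ be positive and nonincreasing.*

(a) *Suppose that $\sum_nr(n)<\infty$. If a row-finite model satisfies assumptions 1 and 2, and $d_n(i,j;f)=O(r(n))$ for each $i,j$ and $f\in F$, then $e_n(i)$ converges to a limit independent of $i$. In particular, the relative costs converge.*

(b) *Suppose that $\sum_nr(n)=\infty$. For each $\varepsilon\in(0,1)$ there is a row-finite $\varepsilon$-oscillating model, with at most two actions per state, such that*

$$d_n(i,j;f)\le r(n)\qquad\text{for } n\ge n_0(i,j),$$

*for all $i,j$ and all stationary policies $f$, randomized or not.*

**Proof.** (a) By row-finiteness,

$$\sum_k\big|p^{(n+1)}_{ik}(f)-p^{(n)}_{ik}(f)\big|\le\sum_jp_{ij}(f(i))\,d_n(i,j;f)=O(r(n)).$$

Each row of the n-step matrix thus converges in $\ell^1$ to a probability distribution. Hence $f$ is non-dissipative and its positive recurrent states are aperiodic. By theorem A, $e_n$ converges. Its limit is constant by (3) and lemma 2.

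(b) Replacing $r$ by $\min(r,1)$, we may assume $r\le1$. We use a staged model with no second coordinate, in which waiting follows the residual lifetime chain of renewal theory. From $s'_k$ the system moves to $\langle k,lq_k-1\rangle$ with probability $\rho_k(l)$, $l\ge1$. It then counts down, one unit per step, to $\langle k,0\rangle=s_{k+1}$.

The distributions $\rho_k$ have finite support and are chosen recursively. Given $\rho_1,\dots,\rho_{k-1}$, there are finitely many states up to $s'_k$. Let $N_k$ bound the time needed to reach $s'_k$ from any of them, under any policy. Choose $\rho_k$ nonincreasing on $l\ge1$, with

$$\rho_k(l)\le\frac{2^{-k}\;r\big((l+1)q_k+N_k+L_{k+1}\big)}{6(N_k+1)(L_{k+1}+1)}. \tag{13}$$

The right side is nonincreasing in $l$ and has infinite sum. We can therefore take equality until the total mass reaches one, reducing the last term as needed.

Start in $s_1$. Under any policy, the probability of being in passage $k+1$ at time $n$ is at most $(L_{k+1}+1)\rho_k(1)\le2^{-k}$. Each fixed passage is left within a bounded time. Thus lemma 4 applies and gives (7).

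Now fix a stationary policy $f$ and states $i,j$. Choose $K$ such that both states precede $s_K$. For $k\ge K$, let $\alpha_k(m)$ be the probability of arriving at $s_k$ at time $m$ from $i$, minus the same probability from $j$. Define $\alpha'_k(m)$ in the same way for $s'_k$, and put

$$\Theta_k(n)=\sum_{m\ge n-L_k}|\alpha_k(m)|.$$

We first show that

$$\Theta_{k+1}(n)\le\tfrac13\,2^{-k}r(n)\qquad\text{for } k\ge K. \tag{14}$$

Write $q=q_k$. From either initial state, the arrival time at $s'_k$ lies in $[0,N_k]$, and by lemma 3(a) it is uniform modulo $q$. Hence $\alpha'_k$ sums to zero over each residue class. The function

$$\gamma(m)=\sum_{l\ge0}\alpha'_k(m-lq)$$

therefore vanishes outside $[0,N_k]$. It satisfies $|\gamma|\le1$ and $\alpha'_k(m)=\gamma(m)-\gamma(m-q)$. With $\rho_k(0)=0$, summation by parts gives

$$\alpha_{k+1}(m)=\sum_{l\ge1}\rho_k(l)\alpha'_k(m-lq)=\sum_{l\ge1}\{\rho_k(l)-\rho_k(l-1)\}\gamma(m-lq).$$

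Let $l_0$ be the least $l\ge1$ with $lq+N_k+L_{k+1}\ge n$. Terms with $l<l_0$ do not contribute to $\Theta_{k+1}(n)$, so

$$\Theta_{k+1}(n)\le(N_k+1)\sum_{l\ge l_0}|\rho_k(l)-\rho_k(l-1)|.$$

The last sum equals $2\rho_k(1)$ if $l_0=1$, and $\rho_k(l_0-1)$ otherwise. In both cases (14) follows from (13) and the monotonicity of $r$.

Let $n>N_K+L_K$. Then the system has passed $s_K$, and $\Theta_K(n)=0$. To be in passage $k\ge K$ at time $n$, it must have arrived at $s_k$ during $[n-L_k,n]$. By the Markov property, that passage contributes at most $\Theta_k(n)$ to $d_n(i,j;f)$.

The system is in $\langle k,x\rangle$ at time $n$ exactly when it reaches $s_{k+1}$ at time $n+x$ and reaches $s'_k$ before time $n$. The difference between the two probabilities of this event is

$$\alpha_{k+1}(n+x)-\sum_{\substack{m\ge n,\ l\ge1\\ m+lq_k=n+x}}\alpha'_k(m)\rho_k(l).$$

Since $\alpha'_k$ is the convolution of $\alpha_k$ with the law of $T_k\le L_k$, we have $\sum_{m\ge n}|\alpha'_k(m)|\le\Theta_k(n)$. Summing over $x\ge1$, these waiting positions contribute at most $\Theta_{k+1}(n)+\Theta_k(n)$. Altogether, by (14),

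$$d_n(i,j;f)\le\sum_{k\ge K}\{2\Theta_k(n)+\Theta_{k+1}(n)\}\le\sum_{k\ge K}2^{-k}r(n)\le r(n).\qquad∎$$

**Remark 1.** Both examples satisfy all assumptions of Hordijk, Schweitzer and Tijms (1975) except non-dissipativity: $v$ is bounded, no state is positive recurrent, and no stationary policy has two disjoint closed sets. A nonzero terminal cost is not essential. Replace the one-step costs by the bounded costs $\sum_jp_{ij}(a)v_0(j)-v_0(i)$, and the terminal cost by zero. This subtracts the original $v_0$ from $v$ and from every $v_n$, so $e_n$ is unchanged.

**Remark 2.** The oscillation can affect decisions. In theorem 3(b), add a state with one action leading to $s_1$ at cost 0 and another leading to $s_0$ at cost $1/2$, and include this state when choosing the $N_k$. The pair $g=0$, $v=0$ still solves (2), and only the first action attains the minimum there. Yet for all large even $n$, only the second action attains the minimum in (1).

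**Remark 3.** The transformation of Schweitzer (1971) replaces each transition matrix $P$ by $\tfrac12(\mathrm{Id}+P)$. It preserves assumption 3, since the new $d_n$ is bounded by a binomial average of the old ones, and it ensures assumption 5. By theorem 1, it restores (4) in both examples. Thus removing periodicity can restore convergence even when every stationary policy is already irreducible and aperiodic.

**Remark 4.** The number $\theta$ in theorem 2 depends on the pair of states. We have not determined whether a geometric rate common to all pairs implies (4) in models that are not row-finite.
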